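\documentclass[final,1p,times]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{prop}[Lemma]{Proposition}
\newtheorem{que}{Question}

\numberwithin{equation}{section}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\La}{\varLambda}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{A determinant proof of the Gel'fand-type spectral radius formula for constrained switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the joint and generalized spectral radii of a bounded family of complex $d\times d$ matrices coincide when the switching signals are confined to a nonempty shift-invariant set. This contains the formula that X.~Dai obtained for compact invariant sets by ergodic theory. The proof consists of one exterior power, a trace estimate and the expansion of a vanishing determinant. For a continuous family and a compact invariant set, a separate elementary argument gives Dai's stability criteria without his assumption that the unconstrained spectral radius is $1$.
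\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

The purpose of this paper is to derive, from elementary linear algebra, the spectral-radius formula and the stability criteria of X.~Dai~\cite{Dai} for matrix products whose order of multiplication is constrained.

\subsection{The formula and its earlier proofs}\label{sec1.1}

Fix an integer $d\ge1$, an index set $\cI$ and a map $\bS\colon\cI\to\C^{d\times d}$, $i\mapsto S_i$. The shift $\theta_+$ acts on the space $\varSigma_{\cI}^+=\cI^{\mathbb N}$ of switching signals $i(\cdot)=(i_n)_{n\ge1}$ by deleting the first term. A set $\La\subset\varSigma_{\cI}^+$ is \emph{invariant} if $\theta_+(\La)\subset\La$. For a nonempty $\La$, the admissible products of length $n$ form the set
\[
\cP_n=\{S_{i_n}\cdots S_{i_1}\,:\,i(\cdot)\in\La\}.
\]
Write $\rho(B)$ for the spectral radius of a matrix $B$. The \emph{joint} and the \emph{generalized spectral radius} of $\bS$ under the constraint $\La$ are, respectively,
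\[
\hat\rho_\La(\bS)=\limsup_{n\to\infty}\,\sup_{B\in\cP_n}\|B\|^{1/n}
\qquad\text{and}\qquad
\rho_\La(\bS)=\limsup_{n\to\infty}\,\sup_{B\in\cP_n}\rho(B)^{1/n}.
\]
The choice of norm does not affect them, so we use the Euclidean norm and its operator norm throughout.

For $\La=\varSigma_\cI^+$ these numbers go back to G.-C.~Rota and G.~Strang~\cite{RS} and to I.~Daubechies and J.C.~Lagarias~\cite{DL}, and M.A.~Berger and Y.~Wang~\cite{BW} showed that they are equal for bounded $\bS$. Under a constraint the admissible products need not form a semigroup, and the classical proofs do not apply directly. The equality nevertheless persists.

\begin{thmA}[Constrained spectral-radius formula]
Let $\La\subset\varSigma_\cI^+$ be nonempty and invariant, and assume that
\begin{equation}\label{eq:bdd}
\sup_{i(\cdot)\in\La}\|S_{i_1}\|<\infty .
\end{equation}
Then $\rho_\La(\bS)=\hat\rho_\La(\bS)$.
\end{thmA}

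Dai~\cite[Theorem~A]{Dai} proved this when $\cI$ is a metric space, $\bS$ is continuous and $\La$ is compact. In that case \eqref{eq:bdd} holds because $i(\cdot)\mapsto\|S_{i_1}\|$ is a continuous function on a compact set. The statement above also covers the noncompact case raised in \cite[Question~2]{Dai}.

Dai's proof combines the subadditive and semi-uniform ergodic theorems with a theorem of I.D.~Morris~\cite{Mor}, which in turn rests on the multiplicative ergodic theorem. For subshifts of finite type, V.~Kozyakin~\cite{Koz} reduced the formula to that of Berger and Wang by a matrix construction.

The closest earlier work, and the simplest route to the general case that we know of, is due to E.~Oreg\'on-Reyes~\cite{OR}. He bounds the norm of a product by the spectral radii of its consecutive subproducts, and Theorem~A follows quickly from his inequality. The inequality is proved in three stages.
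\begin{enumerate}
\item[(i)] A linear independence argument shows that a product of $d$ matrices of rank at most one vanishes if all its consecutive subproducts are nilpotent.
\item[(ii)] An induction on the rank, through all the exterior powers, extends this to sufficiently long products of arbitrary matrices.
\item[(iii)] Hilbert's Nullstellensatz, applied through a Segre embedding, turns this vanishing statement into a polynomial identity and then into an estimate.
\end{enumerate}

Our proof has no counterpart of stage (iii) and no induction. Its main step, Lemma~\ref{lem:square}, says that if a product of $d$ contractions of $\C^d$ is not small, then some consecutive subproduct has a \emph{square} that is not small. This needs no hypothesis on ranks or eigenvalues and is read off from one determinant. A matrix that is nearly of rank one and has a large square must have a large eigenvalue (Lemma~\ref{lem:trace}). Finally, a single exterior power makes all long admissible products nearly of rank one (Lemma~\ref{lem:gap}). The complete argument is Section~\ref{sec2}. Beyond Fekete's lemma, it uses only textbook facts on singular values and exterior powers.

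Several of the ingredients have antecedents. Squares of subproducts appear in the proof of \cite[Proposition~2.1]{OR}, and Lemma~\ref{lem:square} is a quantitative form of that argument. A low-rank matrix that pairs prefixes with suffixes is a familiar tool for rational series~\cite{BR}. Passing to an exterior power in order to separate the top growth rate is standard for Lyapunov exponents; see \cite{MR} for a use of it with spectral radii.

\subsection{Stability under a compact constraint}\label{sec1.2}

The second result of \cite{Dai} characterizes the stability of the system $x_n=S_{i_n}x_{n-1}$, $i(\cdot)\in\La$. We prove it in the following form in Section~\ref{sec3}.

\begin{thmB}
Let $\cI$ be a metric space, let $\bS$ be continuous, and let $\La\subset\varSigma_\cI^+$ be nonempty, invariant and compact in the product topology. Then the following are equivalent.
\begin{description}
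\item[(a)] $S_{i_n}\cdots S_{i_1}\to0$ as $n\to\infty$, for every $i(\cdot)\in\La$.
\item[(b)] $\rho_\La(\bS)<1$.
\item[(c)] There are $\gamma\in(0,1)$ and $N\ge1$ such that $\rho(B)\le\gamma$ for all $n\ge N$ and all $B\in\cP_n$.
\end{description}
\end{thmB}

In \cite[Theorem~B]{Dai} the family $\bS$ is also assumed to be bounded, with \emph{unconstrained} spectral radius $1$. Whether this normalization can be dropped is \cite[Question~3]{Dai}, and Theorem~B shows that it can. Nothing in Section~\ref{sec3} is needed for Theorem~A.

Section~\ref{sec4} recovers the complex case of the inequality of Oreg\'on-Reyes from our lemmas and closes with a question.

\section{The spectral-radius formula}\label{sec2}

In this section $\La$ is nonempty and invariant, and \eqref{eq:bdd} holds. Invariance is used only through the fact that
\begin{equation}\label{eq:factor}
S_{i_n}\cdots S_{i_{m+1}}\in\cP_{n-m}\qquad\text{for all } i(\cdot)\in\La \text{ and } 0\le m<n .
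\end{equation}
In particular, the numbers $a_n=\sup_{B\in\cP_n}\|B\|$ are finite and satisfy $a_{m+n}\le a_ma_n$. By Fekete's lemma,
\begin{equation}\label{eq:fekete}
\hat\rho_\La(\bS)=\lim_{n\to\infty}a_n^{1/n}=\inf_{n\ge1}a_n^{1/n}.
\end{equation}

\subsection{Three linear-algebraic lemmas}\label{sec2.1}

\begin{Lemma}\label{lem:square}
If $A_1,\dots,A_d\in\C^{d\times d}$ have norm at most $1$, then
\[
\|A_d\cdots A_1\|^{d+1}\le(d+1)!\max_{0\le p<q\le d}\big\|(A_q\cdots A_{p+1})^2\big\| .
\]
\end{Lemma}

\begin{proof}
Call the maximum $\beta$, put $P=A_d\cdots A_1$, and choose unit vectors $x,y$ with $y^*Px=\|P\|$. With empty products equal to the identity, define
\[
m_{pq}=\big(y^*A_d\cdots A_{p+1}\big)\big(A_q\cdots A_1x\big)\qquad(0\le p,q\le d).
\]
The matrix $M=(m_{pq})$ is the product of a $(d+1)\times d$ matrix and a $d\times(d+1)$ matrix, so $\det M=0$. All its entries have modulus at most $1$, and its diagonal entries equal $\|P\|$. For $p<q$ the two strings of factors overlap:
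\[
m_{pq}=y^*(A_d\cdots A_{q+1})\,(A_q\cdots A_{p+1})^2\,(A_p\cdots A_1)x,
\qquad\text{so}\quad |m_{pq}|\le\beta .
\]
In the expansion of $\det M$, the identity permutation contributes $\|P\|^{d+1}$. Every other permutation uses an entry with $p<q$, so its term has modulus at most $\beta$. Since the terms sum to zero, $\|P\|^{d+1}\le(d+1)!\,\beta$.
\end{proof}

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $B\in\C^{d\times d}$, and put $\sigma_k=0$ for $k>d$. Recall that the exterior power $B\mapsto\wedge^kB$ is multiplicative, and that the singular values (respectively, eigenvalues) of $\wedge^kB$ are the products of $k$ singular values (respectively, eigenvalues) of $B$ with distinct indices; see \cite[Chapter~I]{Bha}. For $k>d$ we have $\wedge^kB=0$. Thus
\begin{equation}\label{eq:wedge}
\|{\wedge^k}B\|=\sigma_1\cdots\sigma_k\le\|B\|^k,\qquad \rho(\wedge^kB)\le\rho(B)^k .
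\end{equation}
Multiplying the two largest singular values of $\wedge^rB$, for $1\le r\le d$, we also get
\begin{equation}\label{eq:wedge2}
\|{\wedge^2}(\wedge^rB)\|=(\sigma_1\cdots\sigma_r)(\sigma_1\cdots\sigma_{r-1}\sigma_{r+1})\le\|B\|^{r-1}\|{\wedge^{r+1}}B\| .
\end{equation}

\begin{Lemma}\label{lem:trace}
Every $B\in\C^{d\times d}$ satisfies $\|B^2\|\le d\,\rho(B)\|B\|+(d+2)\|{\wedge^2}B\|$.
\end{Lemma}

\begin{proof}
The singular value decomposition gives $B=R+E$, where $R$ has rank at most one, $\|R\|=\sigma_1$ and $\|E\|=\sigma_2$. Then $R^2=(\tr R)R$, and $|\tr R|\le|\tr B|+|\tr E|\le d\rho(B)+d\sigma_2$. From $B^2=R^2+RE+EB$ we obtain
\[
\|B^2\|\le\big(d\rho(B)+d\sigma_2\big)\sigma_1+2\sigma_1\sigma_2 .\qedhere
\]
\end{proof}

Denote by $\wedge^k\bS$ the family $i\mapsto\wedge^kS_i$. It again satisfies \eqref{eq:bdd}, and its admissible products of length $n$ are the matrices $\wedge^kB$ with $B\in\cP_n$.

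\begin{Lemma}\label{lem:gap}
If $\hat\rho_\La(\bS)=1$, then for some $r\in\{1,\dots,d\}$ we have
\[
\hat\rho_\La(\wedge^r\bS)=1\qquad\text{and}\qquad\hat\rho_\La\big({\wedge^2}(\wedge^r\bS)\big)<1 .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:wedge}, $\hat\rho_\La(\wedge^k\bS)\le1$ for all $k\ge1$. Equality holds for $k=1$ and fails for $k>d$. Let $r$ be the largest $k$ for which it holds. Then \eqref{eq:wedge2} gives $\hat\rho_\La({\wedge^2}(\wedge^r\bS))\le\hat\rho_\La(\wedge^{r+1}\bS)<1$.
\end{proof}

\subsection{Proof of Theorem~A}\label{sec2.2}

\begin{proof}[\textbf{Proof of Theorem~A}]
Since $\rho(B)\le\|B\|$, we have $\rho_\La(\bS)\le\hat\rho_\La(\bS)$. Suppose that the inequality is strict. After multiplying $\bS$ by a positive constant, we have $\rho_\La(\bS)<1=\hat\rho_\La(\bS)$. Replace $\bS$ by the family $\wedge^r\bS$ of Lemma~\ref{lem:gap}, and let $d$, $\cP_n$ and $a_n$ refer to the new family. By \eqref{eq:wedge} the generalized spectral radius remains below $1$, so now
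\[
\hat\rho_\La(\bS)=1,\qquad\rho_\La(\bS)<1,\qquad\hat\rho_\La(\wedge^2\bS)<1 .
\]
By \eqref{eq:fekete}, $a_n\ge1$ for all $n$ and $a_n^{1/n}\to1$. Both terms on the right in Lemma~\ref{lem:trace} therefore decay exponentially in $n$, uniformly over $B\in\cP_n$. So there are $\lambda\in(0,1)$ and $n_0$ such that
\begin{equation}\label{eq:decay}
\|B^2\|\le\lambda^n\qquad\text{for all } n\ge n_0 \text{ and } B\in\cP_n .
\end{equation}

Let $n\ge n_0$. Cut a product $P\in\cP_{dn}$ into $d$ blocks of length $n$, say $P=A_d\cdots A_1$. By \eqref{eq:factor}, $A_q\cdots A_{p+1}\in\cP_{(q-p)n}$ for $p<q$. Hence $\|A_k\|\le a_n$, and $\|(A_q\cdots A_{p+1})^2\|\le\lambda^n$ by \eqref{eq:decay}. Since $a_n\ge1$, Lemma~\ref{lem:square} applied to the matrices $A_k/a_n$ gives
\[
\big(\|P\|/a_n^d\big)^{d+1}\le(d+1)!\,\lambda^n .
\]
Taking the supremum over $P$, we obtain
\[
1\le a_{dn}^{\,d+1}\le(d+1)!\;a_n^{\,d(d+1)}\,\lambda^n .
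\]
Take $n$-th roots and let $n\to\infty$. This gives $1\le\lambda$, a contradiction, and Theorem~A is proved.
\end{proof}

\section{The stability criteria}\label{sec3}

In this section $\cI$, $\bS$ and $\La$ are as in Theorem~B. Condition (c) alone gives only $\rho_\La(\bS)\le1$ through the definition, so we need to locate eigenvalues more precisely than Theorem~A does. We shall find them along a single trajectory.

\subsection{A trajectory that does not decay}\label{sec3.1}

The first lemma is a standard compactness argument, in the manner of the uniformity lemma of N.~Fenichel~\cite{Fen}.

\begin{Lemma}\label{lem:traj}
If $\hat\rho_\La(\bS)\ge1$, then there are $i(\cdot)\in\La$ and a unit vector $x_0$ such that the vectors $x_n=S_{i_n}\cdots S_{i_1}x_0$ satisfy $\|x_n\|\ge1$ for all $n$.
\end{Lemma}

\begin{proof}
Suppose not. Then the increasing open sets
\[
U_n=\Big\{(i(\cdot),x)\,:\,\min_{1\le k\le n}\|S_{i_k}\cdots S_{i_1}x\|<1-1/n\Big\}
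\]
cover the compact space $\La\times\{x:\|x\|=1\}$. So one of them, say $U_N$ with $N\ge2$, is the whole space. By invariance, every admissible trajectory of length $n$ splits into at least $\lfloor n/N\rfloor$ stretches, each multiplying the norm by at most $1-1/N$, followed by fewer than $N$ further steps. Thus
\[
a_n\le\max(1,a_1)^N(1-1/N)^{\lfloor n/N\rfloor},
\]
which forces $\hat\rho_\La(\bS)<1$.
\end{proof}

When areas contract, such a trajectory controls the norms of all products that begin at suitable times. For the signal in Lemma~\ref{lem:traj}, write $\varPhi(n,m)=S_{i_n}\cdots S_{i_{m+1}}$, with $\varPhi(m,m)$ the identity.

\begin{Lemma}\label{lem:control}
Let $(x_n)$ be a trajectory as in Lemma~\ref{lem:traj}, and assume that $\hat\rho_\La(\wedge^2\bS)<1$. Then there are a constant $L$ and an infinite set $G\subset\mathbb N$ such that
\[
\|\varPhi(n,m)\|\le L\,\|x_n\|/\|x_m\|\qquad\text{for all } m\in G \text{ and } n\ge m .
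\]
\end{Lemma}

\begin{proof}
By \eqref{eq:factor} and the hypothesis, there are $\tau\in(0,1)$ and $C\ge1$ such that
\[
\|{\wedge^2}\varPhi(m+k,m)\|\le C\tau^{3k}\qquad(m,k\ge0).
\]
The sequence $\tau^{-n}\|x_n\|$ tends to infinity, so each of its tails has a least term. Hence the set
\[
G=\{m\,:\,\|x_{m+k}\|\ge\tau^k\|x_m\|\ \text{for all } k\ge0\}
\]
is infinite.

Fix $m\in G$ and a unit vector $y$. Put $y_k=\varPhi(m+k,m)y$ and $z_k=x_{m+k}/\|x_m\|$, so that $\|z_0\|=1$ and $\|z_k\|\ge\tau^k$. Decompose $y_k=c_kz_k+e_k$ with $e_k\perp z_k$. Then $\|e_k\|\,\|z_k\|=\|y_k\wedge z_k\|\le C\tau^{3k}$, and therefore
\[
\|e_k\|\le C\tau^{2k}\le C\|z_k\| .
\]
Projecting the identity $y_{k+1}=c_kz_{k+1}+S_{i_{m+k+1}}e_k$ orthogonally onto $z_{k+1}$, we find
\[
|c_{k+1}-c_k|\le a_1\|e_k\|/\|z_{k+1}\|\le a_1C\tau^{k-1}.
\]
Since $|c_0|\le1$, it follows that $\|y_k\|\le L\|z_k\|$, where $L=1+C+a_1C/(\tau(1-\tau))$ depends on none of $m$, $k$ and $y$.
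\end{proof}

\subsection{Proof of Theorem~B}\label{sec3.2}

Lemma~\ref{lem:control} replaces the boundedness of products in the recurrence argument of L.~Elsner~\cite{El}, a version of which also appears in \cite[Lemma~3.1]{Dai}. Without constraints, the next statement is contained in \cite[Theorem~2]{Bre}.

\begin{prop}\label{prop:sharp}
Under the hypotheses of Theorem~B, if $\hat\rho_\La(\bS)\ge1$, then
\[
\limsup_{n\to\infty}\,\sup_{B\in\cP_n}\rho(B)\ge1 .
\]
\end{prop}

\begin{proof}
Dividing $\bS$ by $\hat\rho_\La(\bS)$ increases no spectral radius, so we may assume $\hat\rho_\La(\bS)=1$. By \eqref{eq:wedge} it is enough to prove the assertion for the continuous family $\wedge^r\bS$ of Lemma~\ref{lem:gap}. So we may also assume $\hat\rho_\La(\wedge^2\bS)<1$.

Take $(x_n)$, $L$ and $G$ from Lemmas~\ref{lem:traj} and \ref{lem:control}. Choose $m_1<m_2<\cdots$ in $G$ such that $m_{k+1}-m_k\to\infty$, the unit vectors $u_k=x_{m_k}/\|x_{m_k}\|$ converge to some $u$, and the norms $\|x_{m_k}\|\ge1$ either converge to a finite limit or increase. In both cases the ratios $t_k=\|x_{m_{k+1}}\|/\|x_{m_k}\|$ satisfy $\liminf t_k\ge1$.

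The matrices $Q_k=t_k^{-1}\varPhi(m_{k+1},m_k)$ satisfy $\|Q_k\|\le L$ and $Q_ku_k=u_{k+1}$. Along a subsequence they converge to a matrix $Q$ with $Qu=u$, and so $\rho(Q)\ge1$. The spectral radius is continuous, so along this subsequence
\[
\liminf\rho\big(\varPhi(m_{k+1},m_k)\big)=\liminf t_k\,\rho(Q_k)\ge1 .
\]
By \eqref{eq:factor} these products are admissible, and their lengths tend to infinity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~B}]
By Theorem~A, condition (b) is equivalent to $\hat\rho_\La(\bS)<1$. If this holds, then $a_n\to0$, which gives both (a) and (c). If it fails, then (a) fails by Lemma~\ref{lem:traj} and (c) fails by Proposition~\ref{prop:sharp}.
\end{proof}

\section{Concluding remarks and a question}\label{sec4}

Theorem~A needed only one exterior power. Using all of them, as in stage (ii) of Section~\ref{sec1.1}, we recover the inequality of \cite[Theorem~1.2]{OR} over $\C$ without the Nullstellensatz. That inequality is homogeneous in each factor, so it suffices to state it for contractions.

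\begin{prop}\label{prop:OR}
Let $N=\prod_{r=1}^{d-1}\binom dr$ and $\delta=\prod_{r=1}^{d-1}\big(\binom dr+1\big)^{-1}$. There is a constant $C$, depending only on $d$, such that all $A_1,\dots,A_N\in\C^{d\times d}$ of norm at most $1$ satisfy
\[
\|A_N\cdots A_1\|\le C\varepsilon^{\delta},\qquad\text{where}\quad\varepsilon=\max_{0\le p<q\le N}\rho(A_q\cdots A_{p+1}).
\]
\end{prop}

\begin{proof}
Put $N_d=1$ and $N_r=\binom drN_{r+1}$ for $1\le r<d$, so that $N_1=N$. Let $\eta_r$ be the maximum of $\|{\wedge^r}B\|$ over the consecutive subproducts $B$ with at least $N_r$ factors. Since $\varepsilon\le1$ and $\|{\wedge^d}B\|=|\det B|$, we have $\eta_d\le\varepsilon$.

Let $r<d$ and $D=\binom dr$. A subproduct with at least $N_r$ factors splits into $D$ blocks with at least $N_{r+1}$ factors each. Apply Lemma~\ref{lem:square} to the $r$-th exterior powers of these blocks, and bound the squares by Lemma~\ref{lem:trace}, \eqref{eq:wedge} and \eqref{eq:wedge2}. The result is
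\[
\eta_r^{\,D+1}\le(D+1)!\,\big(D\varepsilon+(D+2)\eta_{r+1}\big).
\]
As $\varepsilon\le1$, descending induction on $r$ yields $\eta_1\le C\varepsilon^\delta$.
\end{proof}

Lemma~\ref{lem:square} uses only $d$ factors, whereas the number $N$ above grows exponentially in $d^2$. For unconstrained products, E.~Breuillard~\cite{Bre} has obtained related inequalities in which the lengths are polynomial in $d$. We do not know the answer to the following.

\begin{que}
Does Proposition~\ref{prop:OR} hold, for some $C$ and $\delta>0$ depending on $d$, with $N$ bounded by a polynomial in $d$?
\end{que}

\end{document}
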